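\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\anorm}[1]{\bigl\|\,|#1|\,\bigr\|}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Sparsified Resolvent Solvers\\ for Max-Norm Stable and Localized Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the \emph{sparsified resolvent} algorithm for solving linear systems.
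Diagonal dominance of $A$ says that the resolvents $t(A+tI)^{-1}$, $t>0$, are contractions in the maximum norm.
Our algorithm only needs them to be bounded.
Suppose that they have maximum norm at most $K$, or more generally that their entrywise absolute values have $\ell_p$ operator norm at most $K$ for some $p$.
If $A$ has dimension $n$, condition number at most $\kappa$ and $m$ nonzero entries, the algorithm reaches relative residual $\eps$, with high probability, in
$m\,(K\,2^{\sqrt{\log\kappa}}\log n)^{O(1)}\log(1/\eps)$ arithmetic operations.
For polynomially bounded $\kappa$ this is almost linear for every max-norm stable linear iteration, with no condition on symmetry or signs.
It is also almost linear for positive definite matrices that obey a local Weyl law, and for normal equations of totally unimodular matrices.

We also prove that $K^2\kappa^{o(1)}\log^{O(1)}n$ matrix-vector products give an approximate inverse of any positive definite matrix that is within a constant spectral factor of a symmetric matrix of this kind.
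The exponent $2$ is optimal.
For polynomially conditioned positive definite systems whose resolvents are bounded on $\ell_p$, $2\le p<\infty$, it follows that polynomial accuracy takes $n^{2/p\pm o(1)}$ products.
\end{abstract}

\section{Introduction}

We introduce the \emph{sparsified resolvent} algorithm for solving linear systems.
Nearly-linear time solvers are known for graph Laplacians \cite{ST14}, for connection Laplacians and Hermitian block diagonally dominant (bDD) matrices \cite{KLPSS16}, for directed Laplacians \cite{CKK18} and for M-matrices \cite{AJSS19}.
The new algorithm is slower than these by a subpolynomial factor.
In return it offers two things.
\begin{enumerate}
\item It replaces conditions on the entries of the matrix by stability.
Suppose that the iteration $x\leftarrow Wx+b$ amplifies errors by at most a factor $K$ in the maximum norm, however long it is run.
The case $K=1$ is a form of diagonal dominance.
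We find the fixed point in almost linear time whenever $K=n^{o(1)}$ and $I-W$ is polynomially conditioned.
Bounds with $K>1$ are a classical subject in numerical analysis, where they hold for many high-order discretizations that have no maximum principle \cite{Tho65,BTW03}.
We know of no earlier almost-linear time solver for this class, even when $K=2$.

\item It uses the matrix only through products with vectors.
Any structure that bounds the resolvents therefore gives a fast solver, and the structure never has to be found.
For positive definite matrices, a variant of the algorithm uses a number of products whose exponent in $K$ is optimal.
\end{enumerate}

The starting point is the work of Kyng, Lee, Peng, Sachdeva and Spielman \cite{KLPSS16}, who built on \cite{PS14} to obtain a solver for bDD matrices from elimination and sparsification alone.
Their analysis needs a class of matrices that is closed under both operations.
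Kyng and Zhang \cite{KZ17} later showed that several slightly larger classes are as hard as general sparse systems.

We have no closure property to rely on.
The resolvents of a stable matrix can be sparsified, but only with additive error, and the sparsified matrix need not be stable.
So we never compute one approximation from another.
Every operator that we store approximates a true resolvent of the input matrix.
A W-cycle through these operators, which uses the input matrix to correct their errors, solves a shifted system to high accuracy.
This solver can then be used to learn the operators for a slightly smaller shift.
The learning step sparsifies a dense matrix that is available only through products, and does so in nearly linear time.

Several ingredients come from earlier work.
Cohen et al.~\cite{CKP17} used a branching recursion over widely spaced scales to solve directed Laplacian systems.
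Lowering a shift gradually while recomputing a diagonal scaling is the method of \cite{AJSS19}.
Our second algorithm is closest to that of Jambulapati et al.~\cite{JSS18,JLM23}, who combine a homotopy with matrix multiplicative weights.
They recover a Laplacian from polylogarithmically many products, and solve systems spectrally close to Laplacians in $\widetilde O(n^2)$ time.
Inverses and other matrix functions have been recovered from products when the geometry is known \cite{SO24} or the result is nearly sparse \cite{PN23}; we assume neither.
For general sparse systems, a recent algorithm of Kelner takes $\widetilde O(mn\log(\kappa/\eps))$ bit operations \cite{Kel26}.
For general positive definite systems of large enough dimension, $\Omega(\sqrt\kappa\log(1/\eps))$ products are necessary \cite{DEM26}.

\subsection{Localized Matrices}

Matrices are real and $n\times n$ unless we say otherwise.
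We write $\norm{M}_p$ for the operator norm on $\ell_p$, $\norm{M}$ for $\norm{M}_2$, and $|M|$ for the matrix of absolute values of the entries of $M$.
The \emph{resolvents} of $A$ are the matrices
\[
R_t=t(A+tI)^{-1},\qquad t>0 .
\]

\begin{definition}
Let $K\ge1$. A matrix $A$ is \emph{$K$-localized} if all its resolvents exist and there is a $p\in[1,\infty]$ such that $\anorm{R_t}_p\le K$ for every $t>0$.
\end{definition}

Multiplying $A$ by a positive number does not affect this property.
For $p=\infty$ the absolute values change nothing, and the condition reads $\norm{R_t}_\infty\le K$.
A bDD matrix with $r\times r$ complex blocks, written as a real matrix, is $\sqrt{2r}$-localized.
Indeed, if $x_i$ is the longest block of $x$, then block $i$ of $(A+tI)x$ has length at least $t\norm{x_i}$.
At the other extreme, every positive semidefinite matrix is $\sqrt n$-localized.

We count exact arithmetic operations and comparisons, and we allow draws from the uniform, Gaussian and Cauchy distributions.
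We do not analyze bit complexity.
The bounds $K$ and $\kappa\ge4$ are given to the algorithms, but $p$ is not.
Let $\cT\ge n$ bound the cost of multiplying a vector by $A$ or $A^T$.

\begin{theorem}[Sparsified Resolvent]\label{thm:main}
Let $A$ be $K$-localized, with $\norm{A}\le1$ and $\norm{A^{-1}}\le\kappa$.
There is a randomized algorithm that uses $\cT\,\Gamma$ operations, where
\[
\Gamma=\bigl(K\,2^{\sqrt{\log\kappa}}\log n\bigr)^{O(1)},
\]
and with high probability produces a linear operator $Z$ with $\norm{I-AZ}\le1/2$.
Applying $Z$ takes $\cT\,\Gamma$ operations.
Hence, for any $b$ and $\eps\le 1/2$, a vector $x$ with $\norm{Ax-b}\le\eps\norm{b}$ can be found in $O(\cT\,\Gamma\log(1/\eps))$ operations.
\end{theorem}

For positive definite matrices, it is enough to be spectrally close to a localized matrix, provided that we count products or that the matrix is dense.
Write $A\approx_cB$ if $e^{-c}B\preceq A\preceq e^cB$.

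\begin{theorem}[Spectrally Localized Matrices]\label{thm:robust}
Let $I/\kappa\preceq A\preceq I$.
Suppose that $A\approx_cA_0$ for a known constant $c$ and an unknown symmetric $K$-localized matrix $A_0$.
Put $\Gamma'=2^{O(\sqrt{\log\kappa\log\log\kappa})}\log^{O(1)}n$.
With high probability, an operator $Z\approx_{1/2}A^{-1}$ can be constructed, and applied to a vector, within either of the following bounds:
\begin{enumerate}
\item $K^2\,\Gamma'$ products with $A$ and $\poly(n\Gamma')$ other operations;
\item $(\cT+n^2)K^{O(1)}\Gamma'$ operations in total.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lp}
The exponent $2$ in part 1 of Theorem~\ref{thm:robust} cannot be lowered.
Moreover, fix $2\le p<\infty$ and a sufficiently large constant $C$.
Consider the matrices with $n^{-C}I\preceq A\preceq I$ and $\norm{R_t}_p\le C$ for all $t>0$.
The worst-case number of products needed to reach relative residual $n^{-C}$ with probability $9/10$ is $n^{2/p\pm o(1)}$.
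\end{corollary}

Our last theorem gives four families to which these results apply.
A symmetric matrix has \emph{rank-width} at most $k$ if its indices are the leaves of a tree of maximum degree three such that, for the bipartition defined by any edge, the off-diagonal block has rank at most $k$.
Balls are taken in the graph of nonzero entries of $A$.

\begin{theorem}[Localized Families]\label{thm:families}
Let $k\ge1$ and let $d$ be a constant.
\begin{enumerate}
\item If $\norm{(I-A)^j}_\infty\le K$ for all integers $j\ge0$, or $\norm{e^{-sA}}_\infty\le K$ for all $s\ge0$, then $A$ is $K$-localized.
\item Let $0\preceq A\preceq I$ obey the following local Weyl law: for every ball $S$ of radius $r\ge1$ and every $\lambda>0$, the principal submatrix $A_{SS}$ has at most $k(1+r\sqrt\lambda)^d$ eigenvalues in $[0,\lambda]$. Then $A$ is $O(\sqrt k\log^{d/4}n)$-localized.
\item If $A\succeq0$ has rank-width at most $k$, then it is $O(\sqrt k\log n)$-localized.
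\item If $B$ is a totally unimodular $n\times m$ matrix and $W$ is a nonnegative diagonal matrix, then $BWB^T$ is $O(\log^3(n+m))$-localized.
\end{enumerate}
\end{theorem}

\noindent Part 4 extends the localization theorem for electrical flows of Schild, Rao and Srivastava \cite{SRS18}, which its proof uses.
If $B$ has full row rank, it has an $n\times n$ submatrix whose inverse has entries in $\{0,\pm1\}$.
So for positive weights of polynomially bounded ratio, $BWB^T$ is polynomially conditioned, and Theorem~\ref{thm:main} takes $\mathrm{nnz}(B)^{1+o(1)}\log(1/\eps)$ operations.

Section~\ref{sec:background} collects standard facts, and Section~\ref{sec:overview} describes the algorithms and states the lemmas behind them.
The appendices contain the proofs.

\section{Background}\label{sec:background}

Logarithms are to base two, $n\ge2$, and $L=\log(nK\kappa)$.
All auxiliary size and accuracy parameters lie between $2^{-O(L)}$ and $2^{O(L)}$.
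An event holds \emph{with high probability} if it fails with probability at most $2^{-cL}$, where the constant $c$ can be made as large as needed.
We may therefore take union bounds over $2^{O(L)}$ events.
Inequalities between vectors are entrywise.
The norms $\norm{M}_p$ and $\norm{M}$ differ by a factor of at most $\sqrt n$.
Also $\anorm{M}_p\le n\norm{M}$ and $\anorm{M}\le\norm{M}_F$.
If $M$ is symmetric, then $\anorm{M}$ is the spectral radius of $|M|$, and so is at most $\anorm{M}_p$.
Thus we may take $p=2$ for symmetric localized matrices.

\begin{fact}[Schur test]\label{fact:schur}
If a rectangular matrix $M$ has absolute row sums at most $\alpha$ and absolute column sums at most $\beta$, then $\norm{M}\le\sqrt{\alpha\beta}$.
If $w$ is a positive vector with $|M|w\le Hw$ and $|M|^Tw\le Hw$, then $\norm{M}\le H$.
\end{fact}

\begin{fact}[Refinement]\label{fact:refine}
If $E=I-MY$, then $Y'=Y\sum_{i<q}E^i$ satisfies $I-MY'=E^q$.
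If $M\succ0$ and $Y\approx_{O(1)}M^{-1}$, then $O(\log(1/\delta))$ applications of $Y$ and $M$ give a symmetric operator $Y'\approx_\delta M^{-1}$.
\end{fact}

The next fact is the matrix Bernstein inequality \cite{Tro12}, applied to summands of norm at most $1/h$ and total variance at most $\norm{Y}^2/h$.

\begin{fact}\label{fact:sample}
Let $Y$ have at most $2n$ rows, and columns of squared length at most $\mu$.
Form $Y'$ by keeping each column independently with probability $a=\min(1,h\mu)$ and dividing it by $\sqrt a$.
With high probability,
$\norm{Y'Y'^T-YY^T}=O(\norm{Y}\sqrt{L/h}+L/h)$.
\end{fact}

Each operator that we construct is a fixed linear map, formed by sums and products from $A$ and explicit matrices.
Its \emph{cost} is the number of operations needed to apply it or its transpose to a vector.

\section{Overview of the algorithms}\label{sec:overview}

Systems in $A+2I$ are easy, and systems in $A+I/(4\kappa)$ are essentially systems in $A$.
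For shifts $t\ge t'$ we have
\begin{equation}\label{eq:shift}
(A+t'I)^{-1}=(A+tI)^{-1}G,\qquad G=I+(t/t'-1)R_{t'},\qquad G^{-1}=I-(1-t'/t)R_t .
\end{equation}
If $t/t'$ is moderate, then both $G$ and $G^{-1}$ have moderate norm.
So an additive approximation of $R_{t'}$ reduces systems with shift $t'$ to systems with shift $t$.

\subsection{Resolvent Chains}

For Theorem~\ref{thm:main} we fix
\[
\rho=2^{\lceil\sqrt{\log\kappa}\rceil},\quad
J=\Bigl\lceil\frac{\log 8\kappa}{\log\rho}\Bigr\rceil,\quad
H=8K(J+1)+1,\quad
\delta=\frac1{(4\rho H^2)^2},\quad
\nu=\frac{\delta}{8n^2K}.
\]
Any fixed polynomial in $2^J$, $\rho$, $H$, $1/\delta$ and $L$ is of the form $\Gamma$.
An \emph{accurate solver} for the shift $t$ is an operator $Y$ with $\norm{I-(A+tI)Y}\le\nu$.
For a positive diagonal matrix $D$, put $\norm{M}_D=\norm{DMD^{-1}}$.

\begin{definition}[Resolvent Chain]
Let $2=t_0\ge t_1\ge\dots\ge t_J>0$ satisfy $t_{j-1}\le\rho t_j$.
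A \emph{resolvent chain} for these shifts is a sequence of operators $X_0,\dots,X_J$ such that, for some positive diagonal $D$ of condition number at most $2n$ and for all $j$,
\[
\norm{R_{t_j}}_D\le H,\qquad \norm{X_j}_D\le H,\qquad \norm{X_j-R_{t_j}}_D\le\delta .
\]
\end{definition}

Passing from one shift to the next multiplies the error by a polynomial in $\rho H$.
One correction with the true matrix squares the error and restores it.
Each level therefore calls the previous one twice, as in a multigrid W-cycle.

\begin{lemma}\label{lem:cycle}
A resolvent chain whose operators have cost at most $\cT_X$ yields an accurate solver for each of its shifts, of cost $O(2^JL(L\cT+\cT_X))$.
\end{lemma}

\subsection{Choosing $D$}

Sampling controls errors in the Euclidean norm, in which our resolvents may be large.
We correct this by a diagonal scaling.
Finding the scaling calls for products with $|M|$, which we estimate from products with $M$ by Indyk's Cauchy sketch \cite{Ind06}.

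\begin{lemma}\label{lem:scale}
Let $S=\sum_{j=0}^J|M_j|$ satisfy $\norm{S}_p\le K_1$.
From $\poly(L)$ products with each $M_j$ and $M_j^T$, and $n\poly(L)$ other operations, one finds with high probability a positive diagonal $D$ of condition number at most $2n$ and a vector $w$ with entries in $[1,2n]$ such that, for all $j$,
\[
|DM_jD^{-1}|\,w\le4K_1w\qquad\text{and}\qquad|DM_jD^{-1}|^Tw\le4K_1w .
\]
\end{lemma}

\subsection{Sparsifying a Matrix from its Products}

A matrix with small absolute row and column sums can be sparsified by sampling its entries independently.
Products do not supply such samples, because every row is multiplied by the same vector.
Keeping only the large entries fails too: the matrix with all entries $1/n$ has norm one.

We split the matrix into layers according to the size of its entries.
In a layer with entries of size $\theta$, the rows and columns have squared length about $\theta$.
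Such a layer can be rebuilt from a random fraction of about $\theta$ of its rows and columns, by a CUR approximation in the style of \cite{DKM06}.
On the other hand, a row of the layer has only about $1/\theta$ nonzero entries.
So it has very few in the sampled columns, and sparse recovery finds them.
The powers of $\theta$ cancel, and every layer is cheap.

\begin{lemma}\label{lem:learn}
Let $w$ be a given vector with entries in $[1,2n]$, and suppose that $|M|w\le K_2w$ and $|M|^Tw\le K_2w$, where $K_2\ge1$.
Let $0<\eps\le1$.
From $\poly(K_2L/\eps)$ products with $M$ and $M^T$, and $n\poly(K_2L/\eps)$ other operations, one constructs with high probability an operator $\widetilde M$ with $\|M-\widetilde M\|\le\eps$.
It is formed from explicit sparse matrices only, and has cost $n\poly(K_2L/\eps)$.
\end{lemma}

\subsection{The main algorithm}

A chain provides solvers, and solvers provide the products from which a chain is built.
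We make progress because a solver for one shift also handles slightly smaller shifts.

\begin{lemma}\label{lem:nudge}
Let $(1-\frac1{4K})t\le t'\le t$.
An accurate solver for $t'$ is obtained from $O(L)$ applications of $A$ and of an accurate solver for $t$.
\end{lemma}

We lower the smallest shift $O(K\log\kappa)$ times.
Each time we build a new chain and discard the old one.
The new operators do not refer to the old ones, so neither their cost nor their error accumulates.
Section~\ref{sec:construct} gives the details.

\subsection{Spectral Approximations of Localized Matrices}

In Theorem~\ref{thm:robust}, the entries of the resolvents of $A$ need not resemble those of $A_0$.
We therefore search the convex set $\{X:\anorm{X}\le K'\}$ for a spectral approximation of the matrix $G$ in \eqref{eq:shift}, using matrix multiplicative weights.
A Gaussian sketch with about $K'^2$ columns preserves inner products with all members of this set at once.
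This is the source of the exponent $2$.

\begin{lemma}\label{lem:mmw}
Let $G$ be symmetric and let $C,K',\omega\ge1$ be given, with $I/2\preceq G\preceq(\omega/C)I$.
Suppose that some symmetric $X_*$ satisfies $G\preceq X_*\preceq CG$ and $\anorm{X_*}\le K'$.
With high probability, an explicit $X$ with $G/2\preceq X\preceq2CG$ can be found using either
\begin{enumerate}
\item $K'^2\poly(\omega L)$ products with $G$ and $\poly(nK'\omega L)$ other operations, or
\item $\poly(K'\omega L)$ products with $G$ and $n^2\poly(K'\omega L)$ other operations.
\end{enumerate}
\end{lemma}

\section{Summary}

We have shown that polynomially conditioned systems with $n^{o(1)}$-localized matrices can be solved in almost linear time.
The class contains the connection Laplacians of fixed block size, together with the families of Theorem~\ref{thm:families} when their parameters are $n^{o(1)}$.
One algorithm handles all of them, using only products with the matrix and its transpose.

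The bounds have limits.
The exponent of $K$ in Theorem~\ref{thm:main} is large, and we have not tried to reduce it.
The optimal exponent in Theorem~\ref{thm:robust} concerns the number of products, not the running time.
For sparse matrices that are only spectrally close to localized ones, we do not obtain almost linear time.

\appendix

\section{Resolvent Chains}

Write $A_j=A+t_jI$ and $\widetilde G_j=I+(t_{j-1}/t_j-1)X_j$.
The following procedure defines linear operators $Z_0,\dots,Z_J$.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
$Z_jb=\textsc{Cycle}(j,b)$
\begin{enumerate}
\item If $j=0$, return $\frac12\sum_{i<q}(-A/2)^ib$, where $q=\lceil\log(1/\nu)\rceil$.
\item Set $x\leftarrow\textsc{Cycle}(j-1,\widetilde G_jb)$.
\item Return $x+\textsc{Cycle}(j-1,\widetilde G_j(b-A_jx))$.
\end{enumerate}
\end{minipage}}\medskip

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Let $E_j=I-A_jZ_j$.
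We show by induction that $\norm{E_j}_D\le\delta$.
First, $E_0=(-A/2)^q$, so $\norm{E_0}\le\nu$ and $\norm{E_0}_D\le2n\nu\le\delta$.

For $j\ge1$ let $G_j=A_{j-1}A_j^{-1}$.
By \eqref{eq:shift} and the definition of a chain,
\[
\|G_j^{-1}\|_D\le2H,\qquad\|\widetilde G_j\|_D\le\rho H,\qquad\|G_j-\widetilde G_j\|_D\le\rho\delta .
\]
With $P=Z_{j-1}\widetilde G_j$ we have $Z_j=P(2I-A_jP)$, and hence $E_j=(I-A_jP)^2$.
Also
\[
I-A_jP=I-G_j^{-1}(I-E_{j-1})\widetilde G_j=G_j^{-1}\bigl(G_j-\widetilde G_j+E_{j-1}\widetilde G_j\bigr).
\]
The $D$-norm of this matrix is at most $2H(\rho\delta+\rho H\delta)\le4\rho H^2\delta=\sqrt\delta$, which completes the induction.

The cost $c_j$ of $Z_j$ satisfies $c_0=O(L\cT)$ and $c_j\le2c_{j-1}+O(\cT+\cT_X)$.
Finally, $\|E_j^i\|\le2n\delta^i$, so Fact~\ref{fact:refine} with $O(L)$ terms turns $Z_j$ into an accurate solver.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nudge}]
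Let $Y$ be the given solver and $E=I-(A+tI)Y$, so that $\norm{E}_p\le\sqrt n\,\nu\le1/8$.
Then
\[
E'=I-(A+t'I)Y=E+(1-t'/t)R_t(I-E)
\]
has $\norm{E'}_p\le\frac18+\frac14\cdot\frac98<\frac12$.
Thus $\|E'^{\,q}\|\le\sqrt n\,2^{-q}$, and we apply Fact~\ref{fact:refine} with $q=O(L)$.
\end{proof}

\section{Finding the Diagonal Scaling}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $x\ge0$, and let $z_l=x_lg_l$ for independent standard Cauchy variables $g_l$.
Then $(M_jz)_i$ is distributed as $(|M_j|x)_i$ times a standard Cauchy variable, whose absolute value has median $1$.
So the median of $O(L)$ independent copies of $|(M_jz)_i|$ is within a factor $1\pm\frac13$ of $(|M_j|x)_i$, with high probability.
Summing over $j$ and multiplying by $3/2$ gives a vector $y(x)$ with $Sx\le y(x)\le2Sx$.

Set $x^{(0)}=\one$ and $x^{(k+1)}=y(x^{(k)})/(4K_1)$, with fresh randomness each time.
Then $\|x^{(k)}\|_p\le n2^{-k}$.
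Let $k_0=\lceil\log n\rceil$ and $u=\sum_{k=0}^{k_0}x^{(k)}$.
The entries of $u$ lie in $[1,2n]$, and since $x^{(k_0+1)}\le\one$,
\[
Su\le4K_1\bigl(u-x^{(0)}+x^{(k_0+1)}\bigr)\le4K_1u .
\]
The matrix $S^T$ obeys the same norm bound for the dual exponent.
So we likewise obtain $v$ with entries in $[1,2n]$ and $S^Tv\le4K_1v$.

Put $D_{ii}=\sqrt{v_i/u_i}$ and $w_i=\sqrt{u_iv_i}$.
Then $D^{-1}w=u$ and $Dw=v$.
Therefore $DSD^{-1}w\le4K_1Du=4K_1w$ and $D^{-1}S^TDw\le4K_1D^{-1}v=4K_1w$.
As $|M_j|\le S$ entrywise, the lemma follows.
\end{proof}

\section{Sparsifying a Matrix from its Products}

We use sparse recovery by hashing and bit tests, as in \cite{CM05}.

\begin{lemma}\label{lem:recover}
Let $g\ge1$, $\theta>0$ and $0<\xi\le1$.
There is a random $0/1$ matrix $\Omega$ with $O(gL^2/\xi)$ columns that has the following property.
For any fixed $x\in\mathbb R^n$ with $\sum_j\min(|x_j|,\theta)\le g\theta$, one computes from $x^T\Omega$, in $\poly(gL/\xi)$ operations, a sparse vector $\hat x$ such that $\norm{x-\hat x}_\infty\le\xi\theta$ with high probability.
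\end{lemma}

\begin{proof}
Hash the indices independently into $\lceil30g/\xi\rceil$ buckets.
Each bit of the binary expansion of the indices splits each bucket into two halves, and we measure the sum of $x$ over every such half.
From each bucket we read off a candidate index, by choosing for each bit the half whose sum is larger in absolute value.
Repeat this $O(L)$ times.
For a candidate $j$, let $\hat x_j$ be the median of the sums of the buckets that contain $j$.
Set all other entries to zero.

Fix $j$ and one repetition.
By Markov's inequality, with probability at least $9/10$ the other indices $l$ in the bucket of $j$ satisfy $\sum_l\min(|x_l|,\theta)\le\xi\theta/3$.
This is less than $\theta$, so in fact $\sum_l|x_l|\le\xi\theta/3$.
In that case the bucket sum is within $\xi\theta/3$ of $x_j$, and if $|x_j|>\xi\theta$ then $j$ is the candidate of its bucket.
With high probability, for every $j$ this happens in most repetitions.
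\end{proof}

\begin{lemma}\label{lem:layer}
Let $M$ have at most $n$ rows and columns, absolute row sums at most $\alpha$ and absolute column sums at most $\beta$, where $\sigma=\sqrt{\alpha\beta}\ge1$.
For $\theta>0$, let $F$ be obtained by applying
\[
\phi_\theta(x)=\sign(x)\min\bigl(\theta,\max(|x|-\theta,0)\bigr)
\]
to each entry of $M$.
Let $0<\eps\le1$.
From $\poly(\sigma L/\eps)$ products with $M$ and $M^T$, and $n\poly(\sigma L/\eps)$ other operations, one constructs with high probability an operator $\widetilde F$ with $\|F-\widetilde F\|\le\eps$.
It is formed from explicit sparse matrices and has cost $n\poly(\sigma L/\eps)$.
\end{lemma}

\begin{proof}
Put $m_{ij}=\min(|M_{ij}|,\theta)$, so that $|F_{ij}|\le m_{ij}$.
Then $\norm{F}\le\sigma$, the columns of $F$ have squared length at most $\beta\theta$, and its rows have squared length at most $\alpha\theta$.
Let $\lambda=(\eps/4)^2$ and $h=c\sigma^2L/\lambda^2$ for a large constant $c$.

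\emph{Sampling.}
Choose a set $U$ of columns and a set $V$ of rows, including each column with probability $a=\min(1,h\beta\theta)$ and each row with probability $b=\min(1,h\alpha\theta)$, all independently.
With high probability,
\begin{equation}\label{eq:mass}
\sum_{j\in U}m_{ij}\le3a\alpha\ \text{ for all }i,\qquad\sum_{i\in V}m_{ij}\le3b\beta\ \text{ for all }j .
\end{equation}
The first bound is immediate if $a=1$.
Otherwise it is a Chernoff bound, as the terms lie in $[0,\theta]$ and $a\alpha/\theta=h\sigma^2\ge cL$.
The second bound is symmetric.
Define
\[
C=\frac{F_{*,U}}{\sqrt a},\qquad N=\frac{F_{V,U}}{\sqrt{ab}},\qquad Q=\frac{F_{V,*}}{\sqrt b}.
\]
By \eqref{eq:mass} and Fact~\ref{fact:schur}, all three have norm at most $3\sigma$.

Fact~\ref{fact:sample} applied to $F$ gives $\|CC^T-FF^T\|\le\lambda$.
Now fix $U$.
By \eqref{eq:mass}, the rows of $C$ have squared length at most $3\alpha\theta$, so those of $[\,C\ F\,]$ have squared length at most $4\alpha\theta$.
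Apply Fact~\ref{fact:sample} to $[\,C\ F\,]^T$, with $h/4$ in place of $h$, and take the off-diagonal block.
This gives $\|N^TQ-C^TF\|\le\lambda$.

\emph{Reconstruction.}
Let $W=(C^TC+\lambda I)^{-1}$. Then
\[
F-CWC^TF=\lambda(CC^T+\lambda I)^{-1}F .
\]
Since $FF^T\preceq CC^T+\lambda I$, we have $\|(CC^T+\lambda I)^{-1/2}F\|\le1$, so the right side has norm at most $\sqrt\lambda$.
Also $\norm{CW}\le\lambda^{-1/2}$. Therefore
\begin{equation}\label{eq:cur}
\|F-CWN^TQ\|\le2\sqrt\lambda=\eps/2 .
\end{equation}

\emph{Recovering the factors.}
By \eqref{eq:mass}, every row of $M_{*,U}$ satisfies the hypothesis of Lemma~\ref{lem:recover} with $g=3h\sigma^2$.
So the product $M_{*,U}\Omega$ yields all entries of $M_{*,U}$ to within $\xi\theta$, for a parameter $\xi\le1/2$ chosen below.
Products with $M^T$ do the same for $M_{V,*}$.
Apply $\phi_\theta$ to these estimates and rescale, obtaining $\widehat C$, $\widehat N$ and $\widehat Q$.

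The function $\phi_\theta$ is $1$-Lipschitz and vanishes on $[-\theta,\theta]$.
So our estimate of $F_{ij}$ is off by at most $\xi\theta$, and both it and $F_{ij}$ are zero unless $|M_{ij}|>\theta/2$.
The error is thus at most $2\xi m_{ij}$.
By \eqref{eq:mass} and Fact~\ref{fact:schur}, each of the three estimated matrices is within $6\xi\sigma$ of the true one in norm.
Moreover $\widehat C$ and $\widehat N$ have at most $2g$ nonzero entries per row, and $\widehat Q$ has at most $2g$ per column.

Substituting the estimates changes $W$ by $O(\xi\sigma^2/\lambda^2)$ and $CWN^TQ$ by $O(\xi\sigma^5/\lambda^2)$.
We choose $\xi=1/\poly(\sigma/\eps)$ to make the latter at most $\eps/4$.
The spectrum of $\widehat C^T\widehat C+\lambda I$ lies in $[\lambda,37\sigma^2]$.
So replacing its inverse by $O(\sigma^2L/\lambda)$ terms of a Neumann series adds an error of at most $\eps/4$.
The resulting operator is $\widetilde F$, and \eqref{eq:cur} completes the proof.
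\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Partition the indices into the $O(\log n)$ classes $I_a=\{i:2^a\le w_i<2^{a+1}\}$.
The block of $M$ on $I_a\times I_b$ has absolute row sums at most $2K_22^{a-b}$ and absolute column sums at most $2K_22^{b-a}$.
Thus Lemma~\ref{lem:layer} applies to it with $\sigma=2K_2$, and its entries are at most $\sigma$ in absolute value.
A product with a block costs one product with $M$.

Let $\theta_l=2^l\eps/(2n)$, and let $l_0=O(L)$ satisfy $\theta_{l_0}\ge\sigma$.
For $|x|\le\sigma$, the sum $\sum_{0\le l<l_0}\phi_{\theta_l}(x)$ telescopes to $\sign(x)\max(|x|-\theta_0,0)$.
Hence $M$ differs from the sum of all layers of all blocks by a matrix of norm at most $n\theta_0=\eps/2$.
There are $O(L^3)$ layers in total.
Approximate each to within $\eps/(cL^3)$ by Lemma~\ref{lem:layer}, and add the results.
\end{proof}

\section{Construction of Resolvent Chains}\label{sec:construct}

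For $0<s\le2$ put $t_j(s)=\max(s,2\rho^{-j})$.
These shifts have the form required of a chain, and $t_J(s)=s$ whenever $s\ge1/(4\kappa)$.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
$Z=\textsc{SparsifiedResolvent}(A,K,\kappa)$
\begin{enumerate}
\item Set $s\leftarrow2$, and let each of $Y_0,\dots,Y_J$ be $\textsc{Cycle}(0,\cdot)$.
\item While $s>1/(4\kappa)$:
\begin{enumerate}
\item Set $s\leftarrow\max\bigl((1-\frac1{4K})s,\frac1{4\kappa}\bigr)$ and $t_j\leftarrow t_j(s)$ for all $j$.
\item Use Lemma~\ref{lem:nudge} to turn $Y_j$ into an accurate solver $Y_j'$ for $t_j$. Let $M_j=t_jY_j'$.
\item Compute $D$ and $w$ by Lemma~\ref{lem:scale}, with $K_1=2K(J+1)$.
\item Approximate each $DM_jD^{-1}$ to within $\delta/2$ by Lemma~\ref{lem:learn}. Call the result $DX_jD^{-1}$.
\item Replace $Y_0,\dots,Y_J$ by the solvers that Lemma~\ref{lem:cycle} builds from $X_0,\dots,X_J$.
\end{enumerate}
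\item Return $Y_J$.
\end{enumerate}
\end{minipage}}\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain that, between iterations, each $Y_j$ is an accurate solver for $t_j(s)$ of cost at most $\cT_1=2^J\poly(HL/\delta)\,\cT$, for one fixed polynomial.
This holds after Step 1.

Step (a) multiplies each shift by a factor between $1-\frac1{4K}$ and $1$.
So Step (b) is valid, and $M_j$ has cost $O(L\cT_1)$.
We have $M_j=R_{t_j}(I-E)$ with $\norm{E}\le\nu$, and hence $\|M_j-R_{t_j}\|\le\sqrt nK\nu$.
By the choice of $\nu$, this gives $\anorm{M_j}_p\le2K$, so Step (c) is valid.
It also gives $\|M_j-R_{t_j}\|_D\le\delta/2$.

The output of Step (c) is the hypothesis of Lemma~\ref{lem:learn} with $K_2=4K_1=H-1$.
By Fact~\ref{fact:schur} it also implies $\norm{M_j}_D\le H-1$.
After Step (d) we have $\norm{X_j-M_j}_D\le\delta/2$, so $X_0,\dots,X_J$ is a resolvent chain.
Its operators have cost $n\poly(HL/\delta)$, whatever the cost of $M_j$.
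Step (e) therefore restores the invariant.

There are $O(K\log\kappa)$ iterations, each of which takes $\poly(HL/\delta)\,\cT_1$ operations.
Every randomized step uses fresh randomness on operators that are already fixed, so all steps succeed with high probability.

At the end $s=1/(4\kappa)$, and $\norm{R_s}\le s/(\kappa^{-1}-s)=1/3$.
With $E=I-(A+sI)Z$ we get
\[
\norm{I-AZ}=\norm{E+R_s(I-E)}\le\nu+(1+\nu)/3\le1/2 .
\]
The last assertion of the theorem follows from Fact~\ref{fact:refine}.
\end{proof}

\section{Spectral Approximations of Localized Matrices}

Write $\langle X,Y\rangle=\tr X^TY$.
We use the regret bound for matrix multiplicative weights \cite{AK07} in the following form.
Let $F_1,\dots,F_N$ be symmetric $2n\times2n$ matrices of norm at most $\omega$, let $0<\eta\le1/\omega$, and let $Y_i=\exp(\eta\sum_{l<i}F_l)$. Then
\begin{equation}\label{eq:regret}
\lambda_{\max}\Bigl(\frac1N\sum_iF_i\Bigr)\le\frac1N\sum_i\frac{\langle Y_i,F_i\rangle}{\tr Y_i}+\eta\omega^2+\frac{\ln2n}{\eta N}.
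\end{equation}
It follows from the Golden--Thompson inequality and $e^{\eta F_i}\preceq(1+\eta^2\omega^2)I+\eta F_i$.

\begin{proof}[Proof of Lemma~\ref{lem:mmw}]
Let $F(X)=\diag(G-X,\,X-CG)$, so that $F(X_*)\preceq0$.
Since $G\succeq I/2$, it suffices to find $X$ with $F(X)\preceq I/4$.
Take $\eta=1/(16\omega^2)$ and $N=\lceil256\omega^2\ln2n\rceil$.
In round $i$ we will choose $X_i$ so that $F_i=F(X_i)$ has norm at most $\omega$ and $\langle Y_i,F_i\rangle\le\frac18\tr Y_i$.
As $F$ is affine, \eqref{eq:regret} then shows that the average of the $X_i$ is a suitable $X$.

\emph{Part 1.}
Write $Y=Y_i$ and $\zeta=1/(32K')$.
Let $\widehat Y$ be the average of $yy^T$ over $O(L/\zeta^2)$ vectors $y=Y^{1/2}g$, with $g$ a fresh standard Gaussian vector each time.
By the Johnson--Lindenstrauss lemma for inner products, with high probability
\begin{equation}\label{eq:jl}
|\widehat Y_{ab}-Y_{ab}|\le\zeta\sqrt{Y_{aa}Y_{bb}}\qquad\text{for all }a,b .
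\end{equation}
The exponent in $Y$ has norm $O(\omega L)$.
So a Taylor polynomial of degree $O(\omega L)$ in this exponent equals $Y^{1/2}(I+E)$, where $E$ is symmetric, commutes with $Y$ and has norm at most $\zeta/10$.
Using it in place of $Y^{1/2}$ changes $Y_{ab}$ by at most $\frac\zeta4\sqrt{Y_{aa}Y_{bb}}$, so \eqref{eq:jl} still holds with a constant factor more samples.
One round thus takes $O(K'^2\omega L^2)$ products with $G$.

By \eqref{eq:jl}, every matrix $\Delta$ satisfies
\begin{equation}\label{eq:uniform}
|\langle Y-\widehat Y,\Delta\rangle|\le\zeta\sum_{a,b}\sqrt{Y_{aa}}\,|\Delta_{ab}|\sqrt{Y_{bb}}\le\zeta\,\anorm{\Delta}\tr Y .
\end{equation}
Let $X_i$ minimize $\langle\widehat Y,\diag(-X,X)\rangle$, to within $\frac1{32}\tr\widehat Y\le\frac1{16}\tr Y$, over the symmetric matrices with $0\preceq X\preceq\omega I$ and $\anorm{X}\le K'$.
This is a semidefinite program, since the last condition says that $|X|$ is entrywise at most some symmetric $Q\preceq K'I$.
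Clearly $\norm{F(X_i)}\le\omega$.
As $X_*$ is feasible, $\Delta=F(X_i)-F(X_*)$ has $\langle\widehat Y,\Delta\rangle\le\frac1{16}\tr Y$ and $\anorm{\Delta}\le2K'$.
Now \eqref{eq:uniform} gives $\langle Y,F(X_i)\rangle\le\langle Y,\Delta\rangle\le\frac18\tr Y$.

\emph{Part 2.}
We replace the semidefinite program by a greedy rule.
Write its objective as $\langle P,X\rangle$, with $P$ symmetric.
The vector $w=\sum_{k\ge0}(|X_*|/2K')^k\one$ has entries in $[1,2n]$ and satisfies $|X_*|w\le2K'w$.
Group the entries $(a,b)$ of $|X_*|$ according to $l=\lfloor\log w_a\rfloor-\lfloor\log w_b\rfloor$.
Group $l$ has row sums at most $4K'2^l$ and column sums at most $4K'2^{-l}$, and $|l|\le\log2n$.

For each such $l$, consider maximizing $\langle|P|,Q\rangle$ over all nonnegative $Q$ with these bounds on the row and column sums.
This problem does not involve $w$.
Visit the entries in decreasing order of $|P_{ab}|$ and make each as large as the constraints permit.
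As for weighted matchings, this greedy rule gives a solution $Q_l$ of at least half the optimal value, in $O(n^2\log n)$ operations.
By Fact~\ref{fact:schur}, $\norm{Q_l}\le4K'$.

Let $Q=\sum_l(Q_l+Q_l^T)$ and $(X_i)_{ab}=-\sign(P_{ab})Q_{ab}$.
Then $\anorm{X_i}=O(K'L)$ and
\[
\langle P,X_i\rangle=-\langle|P|,Q\rangle\le-\langle|P|,|X_*|\rangle\le\langle P,X_*\rangle .
\]
The argument of part 1 now applies with $K'$ replaced by $O(K'L)$ and $\omega$ by $\omega+O(K'L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We may assume that $K\le\sqrt n$, so $L=O(\log(n\kappa))$.
In this proof, let $\log\rho=\lceil\sqrt{\log\kappa\log\log\kappa}\rceil$, $J=\lceil\log\kappa/\log\rho\rceil$ and $t_j=\rho^{-j}$, and let $\delta$ be a small constant multiple of $1/\rho$.
We construct symmetric operators $Z_j\approx_\delta(A+t_jI)^{-1}$.
By Fact~\ref{fact:refine}, it is enough at each level to find a constant-factor approximation and refine it.
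For $j=0$ the identity will do.
At the end $Z_J\approx_{O(1)}A^{-1}$, and one more refinement gives $Z$.

Let $j\ge1$, $t=t_{j-1}$, $t'=t_j$ and $\gamma=1-1/\rho$.
Put $U=R_t$ and $\widehat U=tZ_{j-1}$.
Then $0\prec U\preceq I$, and $\widehat U=U^{1/2}(I+E)U^{1/2}$ with $\norm{E}\le2\delta$.
The matrix $G$ of \eqref{eq:shift} equals $(I-\gamma U)^{-1}$, and $I\preceq G\preceq\rho I$.
For $\delta\rho$ small, $I-\gamma\widehat U\approx_{1/10}G^{-1}$ and $\|\gamma\widehat U\|\le1-\frac1{2\rho}$. Hence
\[
\widehat G=\sum_{i<4\rho}(\gamma\widehat U)^i\approx_{1/4}G .
\]
Since $A\approx_cA_0$, the matrix $X_*=e^{c+1/4}\bigl(I+(t-t')(A_0+t'I)^{-1}\bigr)$ satisfies $\widehat G\preceq X_*\preceq e^{2c+1/2}\widehat G$ and $\anorm{X_*}=O(\rho K)$.
Lemma~\ref{lem:mmw}, applied to $\widehat G$ with $\omega=O(\rho)$, gives an explicit $X\approx_{O(1)}G$.

We claim that $P=\widehat U+\gamma\widehat UX\widehat U$ is a constant-factor approximation of
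\[
t(A+t'I)^{-1}=UG=U+\gamma UGU .
\]
For every vector $x$,
\[
\|X^{1/2}(\widehat U-U)x\|^2\le4\delta^2\norm{X}\,x^TUx\le x^TUx .
\]
So $\widehat UX\widehat U\preceq2UXU+2U$ and $UXU\preceq2\widehat UX\widehat U+2U$.
Together with $\widehat U\approx_\delta U$ and $X\approx_{O(1)}G$, this proves the claim.
Refining $P/t$ gives $Z_j$.

One application of $Z_j$ makes $O(\log\rho)$ calls to $Z_{j-1}$, $A$ and $X$.
So it uses $O(\log\rho)^{J+1}=2^{O(\sqrt{\log\kappa\log\log\kappa})}$ products with $A$ and with explicit $n\times n$ matrices.
A product with $\widehat G$ takes at most $4\rho$ applications of $Z_{j-1}$.
The two bounds of Lemma~\ref{lem:mmw} now give the two bounds of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
If $\norm{R_t}_p\le C$, then $\norm{R_t}_\infty\le Cn^{1/p}$.
So the upper bound follows from Theorem~\ref{thm:robust} with $K=Cn^{1/p}$, and Fact~\ref{fact:refine}.

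For the lower bounds we use a theorem of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW20}.
For some constant $c_0$, any randomized algorithm that solves all $d\times d$ systems with $d^{-c_0}I\preceq M\preceq I$ to relative residual $d^{-c_0}$, with probability $9/10$, needs $d/\log^{O(1)}d$ products.
These matrices are $\sqrt d$-localized, so the exponent $2$ cannot be lowered.

There is a subspace of $\mathbb R^n$ of dimension $d=\Omega(n^{2/p})$ on which $\norm{x}_p\le C_pn^{1/p-1/2}\norm{x}_2$ \cite{FLM77}.
Let the columns of $V$ be an orthonormal basis of it.
If $\norm{N}\le1$, then
\[
\|VNV^Tx\|_p\le C_pn^{1/p-1/2}\norm{x}_2\le C_p\norm{x}_p .
\]
Given $M$ as above, put $A=VMV^T+I-VV^T$.
Its resolvents have the form $\frac t{1+t}I+VNV^T$ with $\norm{N}\le1$, so $\norm{R_t}_p\le1+C_p$.
A product with $A$ needs one product with $M$, and $\|MV^Tx-b\|\le\norm{Ax-Vb}$.
Thus solving systems in $A$ takes $n^{2/p-o(1)}$ products.
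\end{proof}

\section{Localized Families}

\begin{proof}[Proof of Theorem~\ref{thm:families}, parts 1--3]
Part 1 follows by writing the resolvent as an average:
\begin{equation}\label{eq:average}
R_t=\sum_{j\ge0}\frac{t}{(1+t)^{j+1}}(I-A)^j\qquad\text{or}\qquad R_t=\int_0^\infty te^{-ts}e^{-sA}\,ds .
\end{equation}

For part 2, let $W=I-A$.
By \eqref{eq:average} it suffices to bound $\anorm{W^j}$ for $j\ge1$.
There is a polynomial $f$ of degree at most $r=\lceil\sqrt{2j\ln2n}\rceil$ with $|f(x)-x^j|\le1/n$ on $[-1,1]$ \cite[Theorem 3.3]{SV14}.
Let $F=f(W)$, so that $\norm{W^j-F}_F\le1$.
Write $a\sim b$ if $a$ and $b$ are at distance at most $r$; otherwise $F_{ab}=0$.
For a unit vector $x$, the Cauchy--Schwarz inequality gives
\[
\bigl\|\,|F|x\,\bigr\|^2\le\sum_b\norm{Fe_b}^2\sum_{a\sim b}x_a^2\le\max_a\sum_{b\sim a}\norm{Fe_b}^2 .
\]
Fix $a$, and let $S$ be the ball of radius $2r$ about $a$.
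For $b\sim a$, walks of length at most $r$ from $b$ stay in $S$, so $Fe_b=f(W_{SS})e_b$.
The last sum is therefore at most $\tr f(W_{SS})^2\le2+2\tr e^{-2jA_{SS}}$.
Integrating the eigenvalue count, we find
\[
\tr e^{-2jA_{SS}}\le\int_0^\infty k\Bigl(1+2r\sqrt{y/(2j)}\Bigr)^de^{-y}\,dy=O(k\log^{d/2}n).
\]

For part 3, write $R=R_t$.
By the block inversion formula, the off-diagonal blocks of $R$ defined by the edges of the tree also have rank at most $k$.
Since $\norm{R}\le1$, their submatrices have Frobenius norm at most $\sqrt k$.
Any set $S$ of two or more leaves is split by some edge into parts $S_1,S_2$ of size at most $2|S|/3$, and then
\[
\anorm{R_{SS}}\le\max_i\anorm{R_{S_iS_i}}+\sqrt k .
\]
Induction on $|S|$ finishes the proof.
\end{proof}

\subsection{Totally Unimodular Matrices}

For a family of real vectors $(b_e)_{e\in E}$, its \emph{row space} consists of the vectors $(y(b_e))_{e\in E}$, where $y$ ranges over linear functionals.
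Its \emph{projector} is the orthogonal projection of $\mathbb R^E$ onto this space.

\begin{lemma}\label{lem:regular}
If $m\ge2$ real vectors represent a regular matroid, then their projector $\Pi$ satisfies $\anorm{\Pi}=O(\log^3m)$.
\end{lemma}

This implies part 4 of Theorem~\ref{thm:families}.
Indeed, the columns of $[\,\sqrt t\,I\ \ BW^{1/2}\,]$ represent a regular matroid, and the upper left block of their projector is $t(BWB^T+tI)^{-1}$.

We use the following facts; see \cite{Oxl11}.
Regular matroids are representable over every field, are closed under minors and under adding parallel elements, and do not have the four-point line $U_{2,4}$ as a minor.
Two representations of a regular matroid over the same field differ by a linear isomorphism and a rescaling of the vectors.
A \emph{sum} of two binary matroids is formed by representing them in spaces that meet in a subspace of dimension at most two, whose nonzero vectors are elements of both, and then taking the union and deleting these shared elements.
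If both matroids are regular, then so is the union, even before the deletion.
Seymour \cite{Sey80} proved that every regular matroid is obtained by sums from graphic matroids, cographic matroids and copies of a ten-element matroid $R_{10}$.

Call a matroid \emph{basic} if, apart from loops and parallel elements, it is graphic, cographic or a restriction of $R_{10}$.

\begin{lemma}\label{lem:basic}
If $m\ge2$ real vectors represent a basic matroid, then $\anorm{\Pi}=O(\log^2m)$.
\end{lemma}

\begin{proof}
Zero vectors may be dropped.
Replace each parallel class $\lambda_1b,\dots,\lambda_lb$ by $(\sum_i\lambda_i^2)^{1/2}b$, and let $\Pi'$ be the new projector.
Then $\Pi=Q\Pi'Q^T$, where $Q$ has orthonormal columns with disjoint supports, so $\anorm{\Pi}=\anorm{\Pi'}$.
In the graphic case, $\Pi'$ is the transfer impedance matrix of a weighted graph, for which the bound is Theorem 1.5 of \cite{SRS18}.
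In the cographic case, $I-\Pi'$ is the projector of a graphic family.
In the remaining case, $\Pi'$ has at most ten rows.
\end{proof}

We next put Seymour's theorem in tree form and split the tree at a centroid.
Similar arguments appear in \cite{DK14,AF22}.
An \emph{assembly} is a tree with a basic set of nonzero binary vectors at each node, subject to two conditions.
First, the union of all the sets is regular.
Second, for each edge, the spans of the vectors on its two sides meet in a subspace of dimension at most two, whose nonzero vectors belong to the sets at both ends of the edge.
We call these zero, one or three vectors the \emph{joint} of the edge.

\begin{lemma}\label{lem:assembly}
Every regular matroid has a binary representation whose nonzero vectors all belong to one assembly.
\end{lemma}

\begin{proof}
We first show that three vectors of an assembly that sum to zero lie at a common node.
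For any edge, one side contains two of them and so spans the third.
If the third occurs on the other side, it is in the joint.
So some side contains all three, and we direct the edge toward that side.
The tree has a sink.
If one of the three vectors occurs at another node, then it occurs on both sides of an edge at the sink, and so belongs to the set at the sink.

Now use induction on the number of sums.
Take an assembly for each summand.
In each of them the shared vectors lie at a single node.
Place the assemblies in spaces $V_1,V_2$ that meet exactly in the span of the shared vectors, and join the two nodes by an edge.
The union is regular, and the new edge satisfies the second condition.
For an old edge of the first tree, let $P$ and $Q$ be the spans of its sides, with the new edge attached on the side of $Q$.
Then $P\cap(Q+V_2)=P\cap Q$, because $V_1\cap V_2\subseteq Q$.
So its joint is unchanged.
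The same holds in the second tree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $\psi(m)$ be the supremum of $\anorm{\Pi}$ over regular families of at most $m$ vectors, so that $\psi(1)=1$.
We show that $\psi(m)\le\psi(\lfloor m/2\rfloor)+O(\log^2m)$.

Drop the zero vectors, take an assembly from Lemma~\ref{lem:assembly}, and represent its union over $\mathbb R$.
The dimension of the intersection of two spans is determined by ranks.
So the spans of the two sides of an edge still meet in the span of its joint.
By uniqueness of representations, we may assume that each $b_e$ is a multiple of a vector of the assembly.
Assign $e$ to a node that holds this vector.

Choose a node whose removal leaves components with at most $m/2$ assigned elements each.
Let $E_0$ be the set of elements assigned to it.
For each component $i\ge1$ that has assigned elements, let $E_i$ be the set of these, let $T_i$ be the joint of the edge that attaches it to the chosen node, and let $G_i$ be the span of $T_i$.
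Let $V_i$ be the span of $E_i\cup T_i$, and let $V_0$ be the span of $E_0$ and all the $T_i$.
For $i\ge1$, the space $V_i$ meets the sum of the others exactly in $G_i$.
So a functional on the whole span is an arbitrary functional on $V_0$, together with arbitrary extensions to the spaces $V_i$ of its restrictions to the spaces $G_i$.

Let $\mathcal X_i\subseteq\mathbb R^{E_i}$ consist of the evaluations of the functionals on $V_i$ that vanish on $G_i$.
It is the row space of a regular family of at most $m/2$ vectors, obtained by contracting $T_i$.
Let $\Pi_i$ be its projector.
For a functional $z$ on $G_i$, let $H_iz$ be the shortest vector $(y(b_e))_{e\in E_i}$ among all extensions $y$ of $z$.
The map $H_i$ is linear and its range is orthogonal to $\mathcal X_i$.
The row space of the whole family is thus the orthogonal sum of the spaces $\mathcal X_i$ and
\[
\mathcal Y=\Bigl\{\bigl((y(b_e))_{e\in E_0},\ (H_i(y|_{G_i}))_{i\ge1}\bigr):y\in V_0^*\Bigr\}.
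\]

We claim that there are numbers $c_{i,g}\ge0$ with
\begin{equation}\label{eq:joint}
\norm{H_iz}^2=\sum_{g\in T_i}c_{i,g}\,z(g)^2 .
\end{equation}
This is clear if $\dim G_i\le1$, so suppose that $\dim G_i=2$.
Let $y_1,\dots,y_d$ be a basis of the functionals on $V_i$ that vanish on $G_i$, and let $y_0$ extend $z$.
The evaluations of $y_1,\dots,y_d$ on $E_i$ form a basis of $\mathcal X_i$.
The number $\norm{H_iz}^2$ is the squared distance from the evaluation of $y_0$ to $\mathcal X_i$, which is a ratio of Gram determinants.
By the Cauchy--Binet formula, it is a positive constant times
\[
\sum_{S\subseteq E_i,\ |S|=d+1}\det\bigl(y_l(b_e)\bigr)_{0\le l\le d,\ e\in S}^2 .
\]
Expanding along the row of $y_0$ writes each determinant as $y_0(g_S)$, where $g_S$ is a combination of the vectors $b_e$, $e\in S$, that does not depend on $y_0$.
A determinant with a repeated row vanishes, so $y_l(g_S)=0$ for $l\ge1$.
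Hence $g_S\in G_i$, and the determinant is $z(g_S)$.

Suppose that $g_S\ne0$, and choose $e\in S$ with a nonzero cofactor.
Then $S\setminus\{e\}$ is a basis of $V_i$ modulo $G_i$.
Contracting it leaves a copy of $G_i$, in which $b_e$ is parallel to $g_S$.
As there is no $U_{2,4}$ minor, $g_S$ is parallel to one of the three vectors of $T_i$.
This proves \eqref{eq:joint}.

Let $\Pi_0$ be the projector of the family formed by the vectors $b_e$, $e\in E_0$, and $\sqrt{c_{i,g}}\,g$, $g\in T_i$.
There are at most $3m$ of them, and all are multiples of vectors at the chosen node.
By Lemma~\ref{lem:basic}, $\anorm{\Pi_0}=O(\log^2m)$.

By \eqref{eq:joint}, the map $(\sqrt{c_{i,g}}\,z(g))_{g\in T_i}\mapsto H_iz$ is an isometry on a space of dimension at most two.
Extend it by zero on the orthogonal complement, obtaining a matrix $N_i$ with $\norm{N_i}_F\le\sqrt2$.
Then $N=\diag(I,N_1,N_2,\dots)$ maps the range of $\Pi_0$ isometrically onto $\mathcal Y$, and $\anorm{N}\le\sqrt2$.
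Therefore
\[
\Pi=\diag(0,\Pi_1,\Pi_2,\dots)+N\Pi_0N^T,
\]
and $\anorm{\Pi}\le\psi(\lfloor m/2\rfloor)+2\anorm{\Pi_0}$, as required.
\end{proof}

\end{document}
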